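\documentclass[11pt,reqno]{amsart}
\usepackage{amsthm,amssymb,amsfonts,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem*{problem}{Problem}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\kk}{\Bbbk}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\mm}{\mathfrak{m}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\trdeg}{trdeg}

\title{Unlabeled Sensing Using Square Systems in the Power Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{unlabeled sensing, birational morphism, conductor, Cayley--Bacharach condition, log canonical pair}

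\begin{document}

\begin{abstract}
In unlabeled sensing one recovers $\xi^*\in\CC^n$ from the entries of $A\xi^*\in\CC^m$, given in an unknown order. For generic data the first $n$ power sums of these entries leave $n!$ candidates, and Liang, Lu, Tsakiris and Zhi proved that the first $n+1$ leave one. We ask whether $n$ equations can leave one candidate if each may be an arbitrary polynomial in the power sums. For generic $A$ and $m>n\geqslant3$, we prove that this is impossible with the first $n+1$ power sums, and that it is possible with the first $n+2$ when $m\geqslant n+2$. For generic $A$ with $n\geqslant80$ and $m\geqslant n^4$, we obtain the sharp bound: every square system in the first $n+1$ power sums has at least $n!$ complex solutions, with equality only if it generates the same field as the first $n$ power sums.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

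Let $A\in\CC^{m\times n}$ with $m>n$, and let $y^*$ be obtained from $A\xi^*$ by an unknown permutation of the coordinates. The \emph{unlabeled sensing problem} \cite{UHV} is to compute $\xi^*$ from $A$ and $y^*$. Song, Choi and Shi \cite{SCS} removed the permutation by means of the power sums $p_k(y)=\sum_iy_i^k$, which give the equations
\[
Q_r:\qquad p_k(Ax)=p_k(y^*),\quad k=1,\dots,r.
\]
For generic $A$, the square system $Q_n$ has at most $n!$ solutions \cite{TPCKSC}. Liang, Lu, Tsakiris and Zhi \cite{LLTZ,LLTZ2} proved that for generic $A$ and $\xi^*$ it has exactly $n!$, and that the overdetermined system $Q_{n+1}$ has exactly one.

Fewer than $n$ equations cannot determine $\xi^*$, so the number of equations in this theorem could be lowered by at most one. That one equation matters. Homotopy continuation works with square systems, and the algorithm of \cite{TPCKSC} computes all $n!$ solutions of $Q_n$ in order to keep one. The results above do not exclude a better square system, obtained by combining the power sums nonlinearly.

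To make this precise, put
\[
B_r=\CC[p_1(Ax),\dots,p_r(Ax)]\subseteq\CC[x],\qquad x=(x_1,\dots,x_n).
\]
A \emph{square system in $B_r$} is a tuple $F=(F_1,\dots,F_n)$ of algebraically independent elements of $B_r$. The $F_i$ may depend on $A$ in any way, may have any degrees, and need not be homogeneous. The values $F_i(\xi^*)$ can be computed from $y^*$. For generic $\xi^*$, the number of complex solutions of $F(x)=F(\xi^*)$ is
\[
\delta(F)=[\CC(x):\CC(F_1,\dots,F_n)].
\]

\begin{problem}
How small can $\delta(F)$ be for a square system in $B_r$? In particular, can it be $1$?
\end{problem}

\begin{example}
Let $n=2$ and $Ax=(x_1,x_2,2x_2)$, and let $y^*=(2,1,1)$. The system $Q_2$ has the two solutions $(1,1)$ and $(13/7,5/7)$. Write $p_k$ for $p_k(Ax)$, and put $u=2x_1-x_2$ and $w=x_1-4x_2$. Then
\[
F_1:=7p_2-3p_1^2=2uw,\qquad F_2:=151p_1^3-693p_1p_2+686p_3=36u^2w.
\]
Hence $F$ is a square system in $B_3$ with $\delta(F)=1$. For our data it reads $uw=-3$, $u^2w=-3$, and its only solution is $x=(1,1)$.
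\end{example}

Below, a statement holds for \emph{generic} $A$ if it holds on a nonempty Zariski open set of matrices. This set does not depend on $F$, and it contains almost every real matrix. Our first theorem says that for $n\geqslant3$ a system like the one in the example needs exactly one more power sum.

\begin{theorem}\label{thm:1}
Let $m>n\geqslant3$ and let $A$ be generic.
\begin{enumerate}
\item[(a)] Every square system $F$ in $B_{n+1}$ has $\delta(F)>1$.
\item[(b)] If $m\geqslant n+2$, some square system $F$ in $B_{n+2}$ has $\delta(F)=1$.
\end{enumerate}
Consequently, the least number of symmetric polynomials in $y^*$ whose values determine a generic $\xi^*$ is $n+1$ if $m=n+1$, and $n$ if $m\geqslant n+2$.
\end{theorem}

Our main result says that, for large $n$ and polynomially many rows, the power sum $p_{n+1}$ cannot be used to remove even one of the $n!$ solutions while the system stays square. Put
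\[
E=4^nn^5\sqrt{(n+1)!}.
\]
We have $E\leqslant n!$ for $n\geqslant80$. Indeed, this inequality reads $16^nn^{10}(n+1)\leqslant n!$. At $n=80$ the left side is below $2\cdot10^{117}$ and the right side is above $7\cdot10^{118}$, and afterwards the left side grows by a factor less than $19$ at each step.

\begin{theorem}\label{thm:2}
Let $n\geqslant80$ and $m\geqslant n^4$, and let $A$ be generic. Every square system $F$ in $B_{n+1}$ satisfies $\delta(F)\geqslant n!$. More precisely, either
\[
\CC(F_1,\dots,F_n)=\CC(p_1(Ax),\dots,p_n(Ax))\quad\text{and}\quad\delta(F)=n!,
\]
or
\[
\delta(F)>\frac{(n+1)!-E}{n}\geqslant n!.
\]
\end{theorem}

\begin{remark}
In the range of Theorem \ref{thm:2}, the minimum of $\delta(F)$ over square systems in $B_n$, $B_{n+1}$ and $B_{n+2}$ is therefore $n!$, $n!$ and $1$. The second bound of the theorem is also sharp up to the term $E/n=(n!)^{1/2+o(1)}$, since the system $p_1,\dots,p_{n-1},p_{n+1}$ has at most $(n+1)!/n$ solutions by B\'ezout's theorem.
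\end{remark}

Geometrically, Theorem \ref{thm:2} finds the least degree of a dominant morphism from the hypersurface $Y=\operatorname{Spec}B_{n+1}$ to $\CC^n$. The closest results we know concern rational maps from smooth projective hypersurfaces to $\PP^n$. They are due to Bastianelli, Cortini and De Poi \cite{BCD} and to Bastianelli, De Poi, Ein, Lazarsfeld and Ullery \cite{BDELU}. We borrow their method, in which canonical forms of zero trace force the fibers to satisfy the Cayley--Bacharach condition.

That method does not apply directly, because $Y$ is rational by \cite{LLTZ}. We use forms with poles along the non-normal locus of $Y$. These poles do not contribute to the trace along a \emph{morphism}, provided that the forms have no poles at infinity. Most of the work lies in constructing enough such forms. We cannot assume that the singularities of $Y$ are mild: in the analogous case of generic projections, they can fail to be semi log canonical in high dimension \cite{Doherty}.

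\medskip
\noindent\textbf{Structure of the paper.}
Section \ref{sec:1} introduces the forms and proves Theorem \ref{thm:1}. Section \ref{sec:2} controls the singularities of $Y$ and proves Theorem \ref{thm:2}. Section \ref{sec:end} lists the cases that remain open.

\section{Proof of Theorem \ref{thm:1}}\label{sec:1}

We first fix notation for both proofs. Let $U\subseteq\CC^{m\times n}$ be the open set where $p_1(Ax),\dots,p_n(Ax)$ have no common zero other than $0$. It contains the identity matrix padded with zero rows. For $A\in U$, the ring $\CC[x]$ is free of rank $n!$ over the polynomial ring $B_n$.

Let $z_1,\dots,z_{n+1}$ be variables with $\deg z_k=k$. We use the same letter for an element of $\CC[z]$ and for its image in $\CC[x]$ under $z_k\mapsto p_k(Ax)$. Let $R(z)$ be the characteristic polynomial, in the variable $z_{n+1}$, of multiplication by $p_{n+1}(Ax)$ on the $B_n$-module $\CC[x]$. It is homogeneous of degree $(n+1)!$, and its coefficients are regular functions on $U$. Put
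\[
R'=\partial R/\partial z_{n+1},\qquad J=\det\bigl(\partial p_k(Ax)/\partial x_l\bigr)_{k,l\leqslant n},\qquad g=R'/J\in\CC(x).
\]

By \cite[Theorem 1]{LLTZ} (see also \cite[Theorem 1.2]{LLTZ2}), the fraction field of $B_{n+1}$ is $\CC(x)$ for generic $A$. This holds exactly on the open subset $U'\subseteq U$ where $R$ is squarefree. For $A\in U'$, the polynomial $R$ is irreducible, $Y=\{R=0\}$, and $\CC^n\to Y$ is the normalization.

Dedekind's formula \cite[Ch.~III, \S6]{Serre} states that $R'$ generates the product of the conductor and the different. We apply it over each height-one prime of $B_n$, where the different is generated by $J$. For $A\in U'$ it shows that $g$ is a polynomial, and that $g$ vanishes along a prime divisor only if $Y$ is not normal along its image. The coefficients of $g$ are regular on $U'$, and
\begin{equation}\label{eq:g}
\deg g=(n+1)!-\binom{n+1}{2}-1,\qquad
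\omega:=\frac{dx}{g}=\frac{dz_1\wedge\dots\wedge dz_n}{R'},
\end{equation}
where $dx=dx_1\wedge\dots\wedge dx_n$.

\subsection{Forms of negative degree have no poles at infinity}

Let $X$ be a smooth variety and $v$ a divisorial valuation with center on $X$, normalized to have value group $\mathbb Z$. Write $a(v)$ for its log discrepancy, which is one plus the order along $v$ of a local generator of the canonical sheaf. For a $\QQ$-divisor $D$, possibly with negative coefficients, we call $(X,D)$ \emph{log canonical} if $a(v)\geqslant v(D)$ for all such $v$. This can be checked on one log resolution. A divisorial valuation of $\CC(x)$ is \emph{at infinity} if $v(x_i)<0$ for some $i$.

\begin{lemma}\label{lem:infinity}
Let $M$ be a positive integer, and let $G\in\CC(x)$ be nonzero and homogeneous with $\deg G\geqslant M(n+1)$. If $(\PP^{n-1},\frac1M\dv G)$ is log canonical, then $(dx)^{\otimes M}/G$ has nonnegative order along every divisorial valuation at infinity.
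\end{lemma}

\begin{proof}
Write $\PP^n=\CC^n\cup H$, and let $D$ be the cone over $\frac1M\dv G$ with vertex $0$. The projection $\PP^n\setminus\{0\}\to\PP^{n-1}$ is a line bundle with zero section $H$. Pulling back a log resolution shows that $(\PP^n\setminus\{0\},D+H)$ is log canonical. The divisor of $(dx)^{\otimes M}/G$ on $\PP^n$ is $-MD+(\deg G-M(n+1))H$. Hence its order along $v$ is
\[
M\bigl(a(v)-v(D+H)\bigr)+M\bigl(v(H)-1\bigr)+\bigl(\deg G-M(n+1)\bigr)v(H).
\]
If $v$ is at infinity, then $v(H)\geqslant1$, and all three terms are nonnegative.
\end{proof}

\subsection{No square system in $B_{n+1}$ is birational}

\begin{lemma}\label{lem:lct}
Let $m>n\geqslant3$ and $M=n!/2$. For generic $A$, the pair $(\PP^{n-1},\frac1M\dv g)$ is log canonical.
\end{lemma}

\begin{proof}
The condition is open on $U'$, because log canonical thresholds are lower semicontinuous in families \cite[Theorem 3.1]{DK}. Zero rows do not change $g$. It therefore suffices to treat a generic real matrix with $m=n+1$.

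Its column space is $\{y:c\cdot y=0\}$ for a generic $c\in\RR^{n+1}$. For a permutation $\sigma$, put $\ell_\sigma(y)=\sigma(c)\cdot y$. The product of all $\ell_\sigma$ is symmetric of degree $(n+1)!$ and vanishes on the column space. Since $R$ is irreducible of the same degree,
\[
R(p_1(y),\dots,p_{n+1}(y))=\lambda\prod_\sigma\ell_\sigma(y),\qquad\lambda\neq0.
\]
Substitute $y=Ax+sw$, where $c\cdot w=1$. We compute the Jacobian determinant of $(p_1,\dots,p_n,R)$ with respect to $(x,s)$ at $s=0$. By the chain rule it is a polynomial multiple of $R'=gJ$. By the displayed identity it equals $\lambda J\prod_{\sigma\neq1}\ell_\sigma(Ax)$. Thus $g$ divides $\prod_{\sigma\neq1}\ell_\sigma(Ax)$. This hyperplane arrangement has two properties.
\begin{itemize}
\item It is reduced. Otherwise three distinct points $c,\sigma(c),\tau(c)$ would be linearly dependent. They have the same nonzero coordinate sum, so they would be collinear, which is impossible for three points on a sphere.
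\item Fewer than $n!$ of its hyperplanes contain any given $x\neq0$. Indeed, for generic $c\in\RR^{n+1}$, a hyperplane through the origin contains at most $n!$ of the points $\sigma(c)$ \cite[Proposition 1.6]{HMS}. This is a statement about ranks, so it applies to complex hyperplanes too.
\end{itemize}
By \cite[Theorem 0.1 and Corollary 0.2]{Mustata}, the log canonical threshold of a reduced arrangement at $x$ is the minimum of $\operatorname{codim}W/s(W)$ over the proper flats $W\ni x$, where $s(W)$ is the number of hyperplanes containing $W$. At $x\neq0$ this is at least $\min(1,2/n!)=1/M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}(a)]
Suppose that $\CC(F)=\CC(x)$. Let $M=n!/2$, and regard $\Omega=(dx)^{\otimes M}/g$ as a rational pluricanonical form on the projective space $\PP^n$ with affine coordinates $F_1,\dots,F_n$. Let $v$ be the valuation of a prime divisor of this space.

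Since $n\geqslant3$, formula \eqref{eq:g} gives $\deg g\geqslant(n+1)!/2=M(n+1)$. If $v$ is at infinity, then $\ord_v\Omega\geqslant0$ by Lemmas \ref{lem:infinity} and \ref{lem:lct}. Otherwise
\[
\CC[F]\subseteq B_{n+1}\subseteq\CC[x]\subseteq\OO_v.
\]
The localization of $\CC[F]$ at the center of $v$ is already $\OO_v$, so the same holds for the other two rings. Thus $v$ comes from a prime divisor of $\CC^n$, and $Y$ is normal along its image. Hence $v(g)=0$ and $\ord_v\Omega=0$.

So $\Omega$ is a nonzero regular pluricanonical form on $\PP^n$, which is impossible.
\end{proof}

\subsection{Some square system in $B_{n+2}$ is birational}

\begin{lemma}\label{lem:codim}
Let $n\geqslant3$ and $m\geqslant n+2$. For generic $A$, the $B_{n+2}$-module $\CC[x]/B_{n+2}$ has dimension at most $n-2$.
\end{lemma}

\begin{proof}
These modules are the fibers over $U$ of one finite graded module, the cokernel of $\OO(U)[z_1,\dots,z_{n+2}]\to\OO(U)[x]$. Their dimension is therefore upper semicontinuous. Padding with zero rows, we may assume that $m=n+2$.

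The column space $L$ is then the kernel of a generic $2\times m$ matrix $C$. Let $T\subseteq L$ be the closure of the set of $y$ such that either $y$ has at most $m-2$ distinct entries, or $\sigma(y)\in L\setminus\{y\}$ for some permutation $\sigma$. We claim that $\dim T\leqslant m-4=n-2$.

The vectors with at most $m-2$ distinct entries lie in finitely many subspaces of $\CC^m$ of dimension $m-2$. An eigenspace of a permutation for an eigenvalue other than $1$ has dimension at most $m/2\leqslant m-2$. Each of these subspaces meets the generic $L$ in dimension at most $m-4$. In the remaining case $y$ and $\sigma(y)$ are linearly independent, so $Cy=C\sigma(y)=0$ imposes four independent conditions on $C$. For generic $C$, such $y$ again form a set of dimension at most $m-4$.

Let $\nu(x)=(p_1(Ax),\dots,p_m(Ax))$, and suppose that $Ax\notin T$. Then $x$ is the only point in its fiber. The kernel of the Jacobian of $(p_1,\dots,p_m)$ at $Ax$ is zero or is spanned by some $e_i-e_j\notin L$, so the fiber is reduced. Since $\nu$ is finite, Nakayama's lemma shows that $\nu(x)$ is outside the support of $\CC[x]/B_{n+2}$.
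\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}(b)]
The annihilator $\mathfrak c$ of $\CC[x]/B_{n+2}$ is an ideal of $\CC[x]$ contained in $B_{n+2}$. By Lemma \ref{lem:codim}, $\dim\CC[x]/\mathfrak c\leqslant n-2$. Hence $\mathfrak c$ contains a nonzero polynomial $h(x_1,\dots,x_{n-1})$. Put
\[
F_i=hx_nx_i\quad(i<n),\qquad F_n=hx_n.
\]
These polynomials lie in $\mathfrak c\subseteq B_{n+2}$. They generate $\CC(x)$, since $x_i=F_i/F_n$ for $i<n$ and $x_n=F_n/h(x_1,\dots,x_{n-1})$.
\end{proof}

The last assertion of Theorem \ref{thm:1} follows. At least $n$ polynomials are always needed, and for $m=n+1$ every symmetric polynomial is a polynomial in $p_1,\dots,p_{n+1}$, which determine a generic $\xi^*$ by \cite{LLTZ}.

\section{Proof of Theorem \ref{thm:2}}\label{sec:2}

Throughout this section $n\geqslant80$ and $m\geqslant n^4$. When $\delta(F)>1$ we have to take traces, so we need Lemma \ref{lem:infinity} with $M=1$. The proof has three parts:
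\begin{itemize}
\item the roots of $R$ away from the origin have multiplicity at most $\mu:=n^24^{n-1}$;
\item some $b\in B_{n+1}$ of degree at most $E/2$ makes $(\PP^{n-1},\dv(g/b))$ log canonical;
\item the multiples of $b\omega$ impose a Cayley--Bacharach condition on the fibers of $F$.
\end{itemize}

\subsection{The roots of $R$ have small multiplicity}

Bounds of the following kind are familiar for generic projections; see \cite{BE}. We need a version for forms of the unequal degrees $1,\dots,n+1$, and a crude one suffices.

\begin{lemma}\label{lem:mult}
For generic $A$ and every nonzero $(z_1,\dots,z_n)\in\CC^n$, each root of $R(z_1,\dots,z_n,\cdot)$ has multiplicity at most $\mu$.
\end{lemma}

\begin{proof}
The condition is open on $U$, since its failure defines a closed subset of the product of $U$ with a weighted projective space. So one matrix in $U$ suffices.

\emph{Step 1: the matrix.} Let $V_k$ be the span of the monomials of degree $k$ in $u_1,\dots,u_n$ that involve at most two variables. Choose $f_k\in V_k$, for $k\leqslant n+1$, with all coefficients algebraically independent over $\QQ$. We can write $f_k=\sum_\ell w_{k,\ell}\,\ell^k$, where $\ell$ runs over the forms $u_a+ju_b$ with $a<b$ and $0\leqslant j\leqslant n+1$. For each $\ell$, Newton's identities give $t_1,\dots,t_{n+1}\in\CC$ with $\sum_it_i^k=w_{k,\ell}$ for all $k\leqslant n+1$. Take the forms $t_i\ell$ as rows. There are $\binom n2(n+2)(n+1)\leqslant n^4$ of them, and after padding we have $p_k(Au)=f_k(u)$. This matrix lies in $U$, because $u_k^k\in V_k$ for $k\leqslant n$ and the $f_k$ are generic.

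The multiplicity of a root $z_{n+1}$ is the sum, over the points $x$ of
\[
\Gamma=\{x:f_k(x)=z_k\text{ for all }k\leqslant n+1\},
\]
of the length at $x$ of the fiber of $(f_1,\dots,f_n)$. We show that each length is at most $2^{n-1}$ and that $|\Gamma|\leqslant n^22^{n-1}$.

Both bounds use the following count. Suppose that the coefficients $w$ of a form are algebraically independent over a field $\kk$, and that the form lies in a linear subspace of codimension $c$ defined over $\overline{\kk(\zeta)}$, for some tuple $\zeta$. Computing the transcendence degree of $\kk(w,\zeta)$ in two ways gives
\begin{equation}\label{eq:budget}
\trdeg\bigl(\kk(w,\zeta)/\kk(w)\bigr)\leqslant\trdeg\bigl(\kk(\zeta)/\kk\bigr)-c.
\end{equation}

\emph{Step 2: the length at a point $x\neq0$.} After scaling and renumbering, $x_1=1$. Thus $x$ has transcendence degree at most $n-1$. Let $k_0\leqslant n$ be minimal with $f_{k_0}(x)\neq0$. We impose the equations $f_k=f_k(x)$, $k\leqslant n$, one at a time: first $k_0$, then the others in increasing order. By Euler's formula, the first equation defines a smooth germ on which the forms $\ell_a=u_a-x_au_1$, $a\geqslant2$, are local coordinates.

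Consider the step $k\neq k_0$. Let $Z$ be the complete intersection germ cut out so far, with maximal ideal $\mm$. Its dimension $d$ is $n-k$ if $k<k_0$, and $n-k+1$ if $k>k_0$. Let $v$ run over the exceptional prime divisors of the normalized blow-ups at $x$ of the components of $Z$. The degree formula of Rees \cite{Rees} gives integers $d_v>0$ such that, for $h=f_k-f_k(x)$,
\begin{equation}\label{eq:rees}
\operatorname{mult}_xZ=\sum_vd_v\,v(\mm),\qquad
\operatorname{mult}_x(Z\cap\{h=0\})=\sum_vd_v\,v(h).
\end{equation}

Each exceptional divisor maps finitely onto a variety of dimension $d-1$ in the projectivized tangent space. Hence, for each $v$, there are $d$ of the forms $\ell_a$ that have value $v(\mm)$ and whose $d-1$ ratios to one of them have algebraically independent residues. For $s\leqslant k$, consider the $ds$ forms $\ell_a^iu_1^{k-i}\in V_k$ with these indices $a$ and with $1\leqslant i\leqslant s$. They vanish at $x$, and each nontrivial linear combination has value at most $s\,v(\mm)$. Therefore
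\[
W_{v,s}=\{f\in V_k:v(f-f(x))>s\,v(\mm)\}
\]
has codimension at least $ds$. Adding $u_1^k$ to the list shows that $W_{v,s}\cap\{f(x)=0\}$ has codimension at least $ds+1$. These subspaces are defined over the algebraic closure of the field generated by $x$ and the coefficients of the earlier forms.

If $f_k\in W_{v,k}$, we could take $c=(n-k+1)k$ in \eqref{eq:budget} when $k>k_0$, and $c=(n-k)k+1$ when $k<k_0$. Both numbers are at least $n$, which is impossible. So the least integer $s_k\geqslant1$ with $v(h)\leqslant s_kv(\mm)$ for all $v$ is at most $k$. By minimality of $s_k$ and \eqref{eq:budget}, this step lowers the transcendence degree of $x$ by at least $s_k-1$. Thus $\sum_k(s_k-1)\leqslant n-1$. By \eqref{eq:rees}, the length at $x$ is at most $\prod_ks_k\leqslant2^{n-1}$.

\emph{Step 3: the number of points.} Scale so that $z_k=1$ for some $k\leqslant n$. The points of $\Gamma$ are algebraic over the field generated by $z_1,\dots,z_n$ and the coefficients of $f_1,\dots,f_n$. By \eqref{eq:budget}, the forms in $V_{n+1}$ that are constant on $\Gamma$ have codimension at most $n-1$. Hence the restriction of $V_{n+1}$ to $\Gamma$ has dimension at most $n$.

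Let $\Gamma'\subseteq\CC^{n-1}$ be the image of $\Gamma\cap\{u_1\neq0\}$ under $w_a=u_a/u_1$. On $\Gamma'$, the functions $w_a^i$ with $0\leqslant i\leqslant n+1$ span a space of some dimension $d\leqslant n$. We claim that any nonempty finite set with this property has at most $2^{d-1}$ points. If it has more than one point, some $w_a$ takes $r\geqslant2$ values on it. Then $r\leqslant d$, and the span contains all functions of $w_a$. On each level set of $w_a$, the span has dimension at most $d-r+1$. By induction there are at most $r2^{d-r}\leqslant2^{d-1}$ points.

There are $n$ coordinate charts, and $f_k=1$ has at most $n$ solutions on each line through $0$. So $|\Gamma|\leqslant n^22^{n-1}$.
\end{proof}

\subsection{A numerator of small degree makes the pair log canonical}

Write $a_1,\dots,a_m$ for the rows of $A$. Consider the polynomials in $\alpha=(\alpha_1,\dots,\alpha_n)$ of the form
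\[
\sum_{j=1}^{n+2}P_j(\alpha\cdot w_j),\qquad w_j\in\CC^n,\quad\deg P_j\leqslant n+1,\quad P_j(0)=0.
\]
Their Zariski closure $\Sigma$ is a cone of dimension at most $(n+2)(2n+1)\leqslant m$.

\begin{lemma}\label{lem:rows}
For generic $A$, no nonzero $G\in\Sigma$ satisfies $\nabla G(a_1)=\dots=\nabla G(a_m)=0$.
\end{lemma}

\begin{proof}
A nonzero element of $\Sigma$ is not constant. So, for generic $a$, the linear conditions $\nabla G(a)=0$ lower the dimension of any given closed subcone of positive dimension. After $m$ steps only $0$ remains. The resulting condition on $A$ is open.
\end{proof}

\begin{proposition}\label{prop:b}
For generic $A$ there is a nonzero homogeneous $b\in B_{n+1}$ with $\deg b\leqslant E/2$ such that $(\PP^{n-1},\dv(g/b))$ is log canonical.
\end{proposition}

The proof is a quantitative form of the Bertini--Sard argument, in the spirit of Teissier's idealistic Bertini theorem. Differentiation with respect to the entries of $A$ shows that the sheets of $Y$ are transversal, up to an error measured by $J$.

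\begin{proof}
We take the entries of $A$ algebraically independent over $\QQ$, and construct $b$ over $\QQ(A)$. This suffices, because a log resolution over $\QQ(A)$ spreads out over a Zariski open set of matrices with the same discrepancies. The open conditions in Lemmas \ref{lem:mult} and \ref{lem:rows} are defined over $\QQ$, so they hold for $A$. They also persist under extension of the ground field.

\emph{Step 1: construction of $b$.} Let $N=\lfloor n^2\sqrt{(n+1)!}\rfloor-1$. Since $N<\deg R$, the dimension of $(B_{n+1})_N$ is the number of partitions of $N$ into at most $n+1$ parts. Hence
\[
\dim(B_{n+1})_N\geqslant\frac1{(n+1)!}\binom{N+n}{n}>\binom n2\binom{N+n-2}{n-2}\geqslant\dim(\CC[x]/(J))_N.
\]
The middle inequality follows from $(N+n)(N+n-1)\geqslant n^4(n+1)!$, and the last one from $\deg J=\binom n2$. So some nonzero $b_1\in(B_{n+1})_N$, defined over $\QQ(A)$, is divisible by $J$ in $\CC[x]$. Put
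\[
b=(z_1b_1)^{(n+1)\mu}.
\]
Then $\deg b\leqslant(n+1)n^44^{n-1}\sqrt{(n+1)!}\leqslant E/2$.

\emph{Step 2: the inequality to be proved.} It is equivalent to prove log canonicity on $\CC^n\setminus\{0\}$. Let $v$ be a divisorial valuation centered there. Choose a uniformizer $t$ and lifts $u_2,\dots,u_n$ of a transcendence basis of its residue field. Completion embeds $\CC(x)$ in the field $\KK$ of Puiseux series in $t$ over $\kk=\overline{\CC(u_2,\dots,u_n)}$. Let $\OO$ be its valuation ring. The value of a vector or a polynomial over $\KK$ means the least value of its entries or coefficients.

Put $\theta_1=t\,\partial/\partial t$ and $\theta_i=\partial/\partial u_i$ for $i\geqslant2$. We also extend each derivation $\partial/\partial a_{il}$ of $\QQ(A)$ to $\kk$, and let it act on $\KK$ coefficientwise; call the result $\partial_{il}$. Each of these derivations $\theta$ satisfies
\begin{equation}\label{eq:der}
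v(\theta h)\geqslant v(h)\qquad(h\in\KK).
\end{equation}
Let $\Theta=(\theta_iz_k)_{k,i\leqslant n}$, a matrix over $\OO$. Then
\[
dz_1\wedge\dots\wedge dz_n=\det\Theta\cdot\frac{dt}{t}\wedge du_2\wedge\dots\wedge du_n.
\]
By \eqref{eq:g}, $a(v)-v(g/b)=v(b)+v(\det\Theta)-v(R')$. Set $\beta=v(z_1b_1)$ and $\gamma=(n+1)\beta$. We must prove
\begin{equation}\label{eq:goal}
v(R')\leqslant v(\det\Theta)+\mu\gamma.
\end{equation}

\emph{Step 3: nearby sheets come from separated points.} The equations $p_k(Aw)=z_k$, $k\leqslant n$, have $n!$ distinct solutions $w=x^{(j)}$ in $\KK^n$, with $x^{(0)}=x$. They lie in $\OO^n$ by integrality, and $J(x^{(j)})\neq0$. Put $\rho_j=p_{n+1}(Ax^{(j)})$ and $\Delta_j=\rho_j-\rho_0$, so that
\[
R'=\pm\prod_{j\neq0}\Delta_j.
\]
The reduction of $(z_1,\dots,z_n)$ in $\kk^n$ is nonzero. By Lemma \ref{lem:mult}, fewer than $\mu$ of these factors have positive value. Let
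\[
S=\{j\neq0:v(\Delta_j)>\gamma\}.
\]
For $j\in S\cup\{0\}$ we have $b_1(z_1,\dots,z_n,\rho_j)\equiv b_1\pmod{\Delta_j}$. The left side therefore has value $v(b_1)$, and it is divisible by $J(x^{(j)})$ in $\OO$. So $v(J(x^{(j)}))\leqslant v(b_1)$.

Let $d=x^{(i)}-x^{(j)}$ with $i\neq j$. Expand the equations $p_k(A(x^{(j)}+d))=p_k(Ax^{(j)})$, $k\leqslant n$, by Taylor's formula, and multiply by the adjugate of the Jacobian matrix. This gives $v(J(x^{(j)}))+v(d)\geqslant2v(d)$. Hence
\begin{equation}\label{eq:sep}
v\bigl(z_1(x^{(i)}-x^{(j)})\bigr)\leqslant\beta\qquad(i\neq j\text{ in }S\cup\{0\}).
\end{equation}

\emph{Step 4: these sheets move independently with $A$.} Define $\lambda_{jk}\in\KK$ by requiring that $\nabla_xp_{n+1}(Ax)=\sum_{k\leqslant n}\lambda_{jk}\nabla_xp_k(Ax)$ at $x^{(j)}$, and put
\[
G_j(\alpha)=(\alpha\cdot x^{(j)})^{n+1}-\sum_{k=1}^n\lambda_{jk}(\alpha\cdot x^{(j)})^k.
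\]
The chain rule gives
\begin{equation}\label{eq:chain}
\theta_i\rho_j=\sum_k\lambda_{jk}\,\theta_iz_k,\qquad
\partial_{il}\rho_j=\sum_k\lambda_{jk}\,\partial_{il}z_k+\frac{\partial G_j}{\partial\alpha_l}(a_i).
\end{equation}
Let $T\subseteq S\cup\{0\}$ have at most $n+2$ elements, let $0\neq c\in\KK^T$, and put $G=\sum_{j\in T}c_jG_j$. We claim that
\begin{equation}\label{eq:move}
\min_iv(\nabla G(a_i))=v(G)\leqslant v(c)+\gamma.
\end{equation}

For the inequality, choose $j_0$ with $v(c_{j_0})=v(c)$. For each $j\in T\setminus\{j_0\}$, the linear form $w\mapsto z_1w_l-x^{(j)}_lp_1(Aw)$ vanishes at $x^{(j)}$. By \eqref{eq:sep}, for a suitable $l$ it has value at most $\beta$ at $x^{(j_0)}$. Multiply these forms together and by a power of $p_1(Aw)$, to obtain a form $H$ over $\OO$ of degree $n+1$ with $v(H(x^{(j_0)}))\leqslant\gamma$. Now
\[
c_{j_0}H(x^{(j_0)})=\sum_{j\in T}c_jH(x^{(j)})
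\]
is an $\OO$-linear combination of the coefficients of $\sum_jc_j(\alpha\cdot x^{(j)})^{n+1}$, which is the part of $G$ of degree $n+1$. This proves the inequality.

For the equality, scale $G$ to have value $0$. Since $\Sigma$ is a closed cone, the reduction of $G$ is a nonzero point of $\Sigma(\kk)$, and Lemma \ref{lem:rows} applies to it.

\emph{Step 5: transversality.} Let $\Lambda=(\lambda_{jk}-\lambda_{0k})_{j\in S,\,k\leqslant n}$. Let $c\in\KK^S$ be a nonzero row vector with at most $n+1$ nonzero entries. Extend it by $c_0=-\sum_{j\in S}c_j$, which does not change $v(c)$, and form $G$ as above. By \eqref{eq:chain},
\[
\sum_{j\in S}c_j\,\partial_{il}\Delta_j=\sum_k(c\Lambda)_k\,\partial_{il}z_k+\frac{\partial G}{\partial\alpha_l}(a_i).
\]
The left side has value greater than $v(c)+\gamma$, by \eqref{eq:der} and the definition of $S$. By \eqref{eq:move}, the last term has value at most $v(c)+\gamma$ for some $i$ and $l$. Since $\partial_{il}z_k\in\OO$, we conclude that
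\begin{equation}\label{eq:Lambda}
v(c\Lambda)\leqslant v(c)+\gamma.
\end{equation}

In particular, any set of at most $n+1$ rows of $\Lambda$ is linearly independent. As $\Lambda$ has $n$ columns, $|S|\leqslant n$, and \eqref{eq:Lambda} holds for all nonzero $c$. The Smith normal form then shows that some maximal minor of $\Lambda$ has value at most $|S|\gamma$. Append standard unit rows to obtain a square matrix $\widetilde\Lambda$ with $v(\det\widetilde\Lambda)\leqslant|S|\gamma$.

By \eqref{eq:chain}, the row of $\widetilde\Lambda\Theta$ indexed by $j\in S$ is $(\theta_i\Delta_j)_i$, which has value at least $v(\Delta_j)$. The other rows have entries in $\OO$. Taking determinants gives
\[
\sum_{j\in S}v(\Delta_j)\leqslant v(\det\Theta)+|S|\gamma.
\]
Fewer than $\mu-|S|$ other factors of $R'$ have positive value, and each of them has value at most $\gamma$. This proves \eqref{eq:goal}.
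\end{proof}

\subsection{The fibers satisfy the Cayley--Bacharach condition}

Fix $A\in U'$ and $b$ as in Proposition \ref{prop:b}, and put
\[
K=(n+1)!-E\geqslant n\cdot n!.
\]
Let $F$ be a square system in $B_{n+1}$, and represent each $F_i$ by a polynomial in $z$. Let $c_1,\dots,c_n$ be indeterminates and $\kk=\overline{\CC(c_1,\dots,c_n)}$. The geometric generic fiber
\[
Z=\{P\in\kk^{n+1}:R(P)=0,\ F(P)=c\}
\]
has $\delta(F)$ points. They correspond to the $\CC$-embeddings $\CC(x)\to\kk$ with $F_i\mapsto c_i$.

\begin{proposition}\label{prop:CB}
If $h\in\kk[z]$ has weighted degree at most $K$ and vanishes at all points of $Z$ except possibly one, then it vanishes on all of $Z$.
\end{proposition}

\begin{proof}
We find nonzero constants $\lambda_P$ with $\sum_{P\in Z}\lambda_Ph(P)=0$ for all $h$ of degree at most $K$. By linearity, we may take $h$ to be a monomial. Then $(\PP^{n-1},\dv(g/bh))$ is log canonical, and
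\[
\deg(g/bh)\geqslant E/2-\binom{n+1}2-1\geqslant n+1.
\]
By Lemma \ref{lem:infinity}, $bh\omega$ has no pole along any divisorial valuation at infinity.

Let $C\subset\kk^{n+1}$ be defined by $R=0$ and $F_i=c_i$ for $i<n$. It is the geometric generic fiber of $Y\to\CC^{n-1}$, hence a reduced complete intersection curve. Define a rational $1$-form $\eta$ on $C$ by
\[
\omega=dF_1\wedge\dots\wedge dF_{n-1}\wedge\eta.
\]
By \eqref{eq:g}, $\eta$ is, up to sign, the Poincar\'e residue of $dz_1\wedge\dots\wedge dz_{n+1}$ along the equations of $C$. It therefore has Rosenlicht's property: for $P\in C$ and $\varphi\in\OO_{C,P}$, the residues of $\varphi\eta$ on the branches at $P$ sum to zero. To see this, identify $\kk$ with $\CC$ as an abstract field, and smooth $C$ by perturbing the constant terms of its equations. Near $P$, the form $\varphi\eta$ is holomorphic on the smoothing, so its integral over the intersection with a small sphere about $P$ is zero. In the limit, this integral is $2\pi i$ times the sum of the residues.

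We apply the residue theorem to
\[
\psi=\frac{bh\,\eta}{F_n-c_n}
\]
on the smooth completions of the components of $C$. The curve $C$ and the form $\eta$ are defined over $\CC(c_1,\dots,c_{n-1})$, and $c_n$ is transcendental over this field. There are three kinds of contribution.
\begin{itemize}
\item A place of $C$ at infinity induces a divisorial valuation $v$ of $\CC(x)$ at infinity, trivial on $\CC(F_1,\dots,F_{n-1})$. The functions $F_1,\dots,F_{n-1}$ give a transcendence basis of its residue field. So the order of $bh\eta$ at the place is $\ord_v(bh\omega)\geqslant0$. The function $1/(F_n-c_n)$ is regular there too, and the residue is zero.
\item At a point of $C$ with $F_n\neq c_n$, the residues sum to zero by Rosenlicht's property.
\item A point $P\in Z$ lies over the generic point of $Y$. So it is smooth on $C$, the function $F_n-c_n$ is a uniformizer, and $b\eta$ has neither a zero nor a pole there. The residue is $\lambda_Ph(P)$, where $\lambda_P=(b\eta/dF_n)(P)\neq0$.
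\end{itemize}
Their sum is zero, which is the required relation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Let $L=\CC(F_1,\dots,F_n,z_1,\dots,z_n)\subseteq\CC(x)$, and put $d=[\CC(x):L]$ and $e=[L:\CC(F)]$. Then $\delta(F)=de$, and $d$ divides $n!$. Grouping the points of $Z$ by their first $n$ coordinates gives $e$ groups of $d$ points each.

Fix $P\in Z$. For each group not containing $P$, choose a factor $z_k-\text{const}$ with $k\leqslant n$ that vanishes on the group but not at $P$. For each other point in the group of $P$, choose a factor $z_{n+1}-\text{const}$ that vanishes at that point but not at $P$. The product vanishes on $Z\setminus\{P\}$ and not at $P$. By Proposition \ref{prop:CB},
\begin{equation}\label{eq:final}
(e-1)n+(d-1)(n+1)>K\geqslant n\cdot n!.
\end{equation}

If $e=1$, then \eqref{eq:final} gives $d>n!/2$, so $d=n!$. Hence $\CC(F)=L=\CC(z_1,\dots,z_n)$ and $\delta(F)=n!$.

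If $e\geqslant2$, then $n+1\leqslant en$, and the left side of \eqref{eq:final} is at most $n(de-1)$. Hence $\delta(F)>K/n$.
\end{proof}

\section{Conclusion}\label{sec:end}

For generic $A$ and $m>n\geqslant3$, the $n+1$ equations of \cite{LLTZ} can be replaced by $n$ symmetric polynomial equations exactly when $m\geqslant n+2$, and any such replacement must use a power sum of order at least $n+2$. The reason is that $B_{n+1}$ fails to be normal along a divisor, whereas $B_{n+2}$ is normal in codimension one when $m\geqslant n+2$. For $n\geqslant80$ and $m\geqslant n^4$, the system $Q_n$ has the fewest solutions among all square systems in $B_{n+1}$, and it is the only minimizer up to a birational change of the equations.

Two questions remain. First, for $3\leqslant n<80$ or $m<n^4$ we have proved only that $\delta(F)>1$ in $B_{n+1}$, and we do not know whether the bound $n!$ holds there. Second, the system in Theorem \ref{thm:1}(b) is obtained by elimination, and we give no bound on its degree or on the cost of computing it. Such bounds would decide whether it is useful in practice.

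\end{document}
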